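# Finite sample dominance of Cook's PFC algorithm over least squares in normal linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the prediction error of regression on Cook's Principal Fitted Components (PFC) with that of ordinary least squares, for jointly normal data with $p\ge2$ predictors and $n\ge p+3$ observations. For a scalar response, PFC regression is one-component partial least squares (PLS). We prove that it beats least squares at every such $n$ and every signal strength if and only if the signal direction is an eigenvector of the error covariance matrix, with eigenvalue at least the root mean square of the eigenvalues. For isotropic errors, we prove dominance under invariant loss for any number $r<p$ of responses, when $r$ components are kept. For isotropic errors and one response, we find the exact prediction error and show that every further PLS component strictly increases it.

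## Contents

1. Introduction and notation
2. Exact PFC prediction error when $d=r=1$
3. Dominance of PFC predictions
4. Several responses
5. Predictive performance of the PLS and PC algorithms

Appendix A: Proofs

## 1. Introduction and notation

Fisher warned against letting the response influence the choice of the variables on which it is then regressed. Cook [4] reviews the debate on this point and proposes the Principal Fitted Components (PFC) algorithm, which does use the response. His simulations suggest that regression on PFC can predict better than ordinary least squares (OLS), even for normal data without collinearity. Johnson [13] explained the part of these simulations that concerns the estimated direction, and left the prediction errors in Figure 1(d) of [4] as a problem for future work.

Prediction is where Fisher's objection has most force. The response is used twice, first to choose a direction and then to fit along it, so an accurate direction does not guarantee an accurate prediction. In this paper we determine exactly when this double use pays for a scalar response, in the following model.

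**Example 1.1.** *Let $\mathbf Y\in\mathbb R^r$ be normal with nonsingular covariance, and let $\mathbf X\in\mathbb R^p$, with $p>r$, satisfy*

$$\mathbf X=\boldsymbol\mu+\boldsymbol\Gamma\boldsymbol\beta\mathbf Y+\boldsymbol\Delta^{1/2}\boldsymbol\epsilon .\tag{1}$$

*Here $\boldsymbol\Gamma$ is $p\times d$ with orthonormal columns, $\boldsymbol\beta$ is $d\times r$ with $d\le r$, $\boldsymbol\Delta$ is positive definite, and $\boldsymbol\epsilon$ is standard normal and independent of $\mathbf Y$. We observe $n$ independent copies of $(\mathbf X,\mathbf Y)$. The errors are called isotropic if $\boldsymbol\Delta=\sigma^2\mathbf I_p$. When $r=1$ we write $\sigma_Y^2$ for the variance of the response.*

Every nonsingular normal regression with $p>r$ can be written in this form. The simulations explained in [13] have $d=r=1$ and isotropic errors.

Let $\mathbb X$ and $\mathbf F$ be the centred data matrices of predictors and responses, and put

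$$\mathbf K=\mathbb X^T\mathbb X,\qquad \mathbf D=\mathbb X^T\mathbf F,\qquad \mathbf V=\mathbf D(\mathbf F^T\mathbf F)^{-1/2}.$$

By Lemma 2.2 of [13], the $r$ principal fitted components span the same space as the columns of $\mathbf V$.

**Definition 1.2.** *For a matrix $\mathbf G$ with $p$ rows and independent columns, least squares regression on $\mathbf G^T\mathbf X$ has coefficient matrix*

$$\widehat{\mathbf B}=\mathbf G(\mathbf G^T\mathbf K\mathbf G)^{-1}\mathbf G^T\mathbf D .\tag{2}$$

*PFC regression takes $\mathbf G=\mathbf V$, and OLS takes $\mathbf G=\mathbf I_p$. Writing $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf X)$, $\boldsymbol\Psi=\operatorname{Cov}(\mathbf Y\mid\mathbf X)$ and $\mathbf B=\boldsymbol\Sigma^{-1}\operatorname{Cov}(\mathbf X,\mathbf Y)$, the excess error of $\widehat{\mathbf B}$ is*

$$\mathcal E=\frac1r\,\mathbb E\operatorname{tr}\big(\boldsymbol\Psi^{-1}(\widehat{\mathbf B}-\mathbf B)^T\boldsymbol\Sigma(\widehat{\mathbf B}-\mathbf B)\big).\tag{3}$$

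A new response is predicted by $\overline{\mathbf Y}+\widehat{\mathbf B}^T(\mathbf X-\overline{\mathbf X})$. The sample means are independent of $\widehat{\mathbf B}$, so the mean squared error per response, standardised by $\boldsymbol\Psi$, is $(1+1/n)(1+\mathcal E)$. Throughout we write

$$m=n-1,\qquad k=p-r,\qquad \nu=n-p-2,$$

and treat the centred sample as $m$ independent observations with mean zero. The excess error of OLS is finite exactly when $n\ge p+3$, and then

$$\mathcal E_{\rm OLS}=\mathbb E\operatorname{tr}(\boldsymbol\Sigma\mathbf K^{-1})=p/\nu .\tag{4}$$

Our main result is Theorem 3.4. For $r=1$ and $\beta\neq0$, it states that $\mathcal E_{\rm PFC}<\mathcal E_{\rm OLS}$ for all $n\ge p+3$ and all $\sigma_Y$ if and only if

$$\boldsymbol\Delta\boldsymbol\Gamma=\omega\boldsymbol\Gamma\quad\text{for some }\omega\text{ with}\quad \omega^2\ge\operatorname{tr}(\boldsymbol\Delta^2)/p .\tag{5}$$

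The remaining results assume isotropic errors. Theorem 2.2 gives $\mathcal E_{\rm PFC}$ exactly for $r=1$. Theorem 4.3 proves dominance for every $r<p$ and $n\ge p+3$. For $r=1$, PFC regression is the first step of partial least squares (PLS) and OLS is the last; see Cook and Forzani [5] for this connection. Theorem 5.2 shows that the error increases at every step in between, again for $n\ge p+3$. All proofs are collected in Appendix A.

Earlier comparisons of these methods are mostly asymptotic. Helland and Almøy [12] compute prediction errors to order $1/n$, Nadler and Coifman [14] give small noise approximations, and Cook and Forzani [6] obtain rates as $n$ and $p$ grow. Castelli, Marteau and Gannaz [3] bound the loss of one-component PLS up to constants, with high probability. Helland [11] gives optimality conditions for an error averaged over the parameters. It is known that PLS shortens the OLS coefficient vector [7], but it can inflate individual coordinates [2], and neither fact orders the risks. Stein [16] and Baranchik [1] showed that suitably shrunk multiples of OLS dominate it. We know of no corresponding finite sample theorem for PFC or PLS. The necessity of (5) is a first order calculation of the kind made in [12], so the substance of Theorem 3.4 is its sufficiency.

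Our arguments use normality throughout. We do not treat fitted components built from nonlinear functions of the response, or truncation to fewer than $r$ components. We have not found the analogue of (5) for $r\ge2$.

## 2. Exact PFC prediction error when $d=r=1$

In this section and the next we take $r=1$ and $n\ge5$. When $\boldsymbol\Delta\boldsymbol\Gamma=\omega\boldsymbol\Gamma$, we write $\omega\delta_1,\dots,\omega\delta_k$ for the other eigenvalues of $\boldsymbol\Delta$, and put

$$a=|\beta|\sigma_Y/\sqrt\omega,\qquad g=1+a^2 .$$

Thus $a$ measures signal strength, and the inequality in (5) reads $\sum_i\delta_i^2\le k$.

We start from the observation, made for isotropic errors in Lemma 5.1 of [13], that $\mathbf K$ is $\mathbf V\mathbf V^T$ plus independent noise. Let $t\sim\chi^2_m$, $q\sim\chi^2_{m-1}$ and standard normals $z_0,\dots,z_k$ be independent. Define

$$v=a\sqrt t+z_0,\qquad x=v^2,\qquad S_l=\sum_{i=1}^k\delta_i^{\,l}z_i^2\quad(l=0,1,2),$$

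$$s=x+S_1,\qquad w=x+S_2,\qquad \phi=\frac{s}{s^2+qw}.\tag{6}$$

**Lemma 2.1.** *If $\boldsymbol\Gamma$ is an eigenvector of $\boldsymbol\Delta$, then*

$$\mathcal E_{\rm PFC}=\mathbb E\big[(g\sqrt t\,v\phi-a)^2+g\,t\,\phi^2S_2\big].\tag{7}$$

For isotropic errors, reversing the regression reduces this to two independent variables.

**Theorem 2.2.** *Let $r=1$, $p\ge2$ and $n\ge5$, and let the errors be isotropic. With $R\sim\chi^2_{m}$ and $Z\sim\chi^2_{p-1}$ independent,*

$$\mathcal E_{\rm PFC}=\mathbb E\,\frac{g^2R+a^2Z^2+(a^2R+m)Z}{(gR+Z)^2}.\tag{8}$$

*This equals $mp/\{(m+p-1)(m+p-3)\}$ at $a=0$, and tends to $1/(m-2)$ as $a\to\infty$.*

The limit $1/(m-2)$ is the excess error of regression on $\boldsymbol\Gamma^T\mathbf X$ with $\boldsymbol\Gamma$ known.

**Example 2.3.** *Take $p=10$ and $n=40$, as in the simulations discussed in [13]. The standardised mean squared error of OLS is $1.391$ for every $\sigma_Y$. By (8), that of PFC is $1.206$ with no signal, and tends to $1.053$ as $\sigma_Y/\sigma\to\infty$.*

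## 3. Dominance of PFC predictions

For weak signals, $\mathcal E_{\rm PFC}$ and $\mathcal E_{\rm OLS}$ can agree to order $1/n$, so a proof of dominance cannot afford to lose a constant factor. We use three lemmas, which remove in turn the signal strength, the eigenvalues $\delta_i$ and the remaining randomness.

For even $j\ge0$, let $\mathbb E_j$ denote expectation when $x\sim\chi^2_{j+1}$ is independent of $q,z_1,\dots,z_k$, with $s,w,\phi$ still given by (6). Put $M=m+j$ and

$$H_j=1+\mathbb E_j\big[Mw\phi^2-2j\phi\big].$$

The first lemma uses the Poisson mixture device familiar from [16] and [1].

**Lemma 3.1.** *If $\boldsymbol\Gamma$ is an eigenvector of $\boldsymbol\Delta$, there is a random even integer $J\ge0$ such that*

$$1+\mathcal E_{\rm PFC}\le g\,\mathbb EH_J\qquad\text{and}\qquad \mathbb E\,\frac{g}{m+J-2}=\frac1{m-2}.$$

Next write $s_0=x+S_0$, $s_*=s^2/w$ and $u=s_*+q$. The Cauchy–Schwarz inequality gives $s_*\le s_0$.

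**Lemma 3.2.** *If $\sum_i\delta_i^2\le k$, then*

$$H_j\le \overline H_j:=1+\mathbb E_j\left[\frac{Ms_*}{u^2}-\frac{2j}{u}+\frac{j}{j+1}\,\frac{s_0-s_*}{u}\right].\tag{9}$$

**Lemma 3.3.** *For any positive $\delta_1,\dots,\delta_k$,*

$$\overline H_j\le\frac{(2m+k-2)^2}{4M(m-3)},\qquad\text{and if }\nu\ge1\text{ then}\qquad \overline H_j<\frac{(m-1)(m-2)}{\nu(M-2)}.$$

**Theorem 3.4.** *Consider model (1) with $r=1$ and $p\ge2$, and fix $\boldsymbol\Gamma$, $\boldsymbol\Delta$ and $\beta\ne0$. The following are equivalent.*

1. *$\mathcal E_{\rm PFC}<\mathcal E_{\rm OLS}$ for every $\sigma_Y>0$ and every $n\ge p+3$.*
2. *For each $\sigma_Y>0$, we have $\mathcal E_{\rm PFC}\le\mathcal E_{\rm OLS}$ for infinitely many $n$.*
3. *Condition (5) holds.*

*Moreover, under (5), for every $\sigma_Y$ and every $n\ge5$, including $n<p$,*

$$1+\mathcal E_{\rm PFC}\le\frac{(2n+p-5)^2}{4(n-3)(n-4)}.\tag{10}$$

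If $n\to\infty$ with $p/n\to\gamma<1$, the bound (10) tends to $(1+\gamma/2)^2$, whereas $1+\mathcal E_{\rm OLS}$ tends to $1/(1-\gamma)$.

Condition (5) has a simple forward form. The coefficient vector $\mathbf B$ must be an eigenvector of $\boldsymbol\Sigma$. If its eigenvalue is $\lambda$ and the multiple correlation is $\rho$, then $\lambda(1-\rho^2)$ must be at least the root mean square of the other eigenvalues.

**Example 3.5.** *Isotropic errors satisfy (5) with equality, so Cook's simulations lie on the boundary of the region of dominance.*

*Suppose instead that the predictors load on a single normal factor with isotropic noise, and that the response is the same factor observed with independent normal error. Then $\boldsymbol\Delta=\sigma^2\mathbf I_p+c\,\boldsymbol\Gamma\boldsymbol\Gamma^T$ for some $c\ge0$, and (5) holds.*

*The signal need not lie along the leading principal component. For $p=10$, condition (5) allows $\delta_1=2$ and $\delta_2=\dots=\delta_9=3/4$. When $a<1$, the leading population component is then independent of the response.*

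## 4. Several responses

We now allow any $d\le r<p$, with isotropic errors and $\nu\ge1$. After rescaling $\mathbf X$ and transforming $\mathbf Y$ linearly, we may assume $\sigma=1$ and $\boldsymbol\Psi=\mathbf I_r$. Comparing the forward and inverse factorisations of the joint density then gives

$$\mathbf B=\boldsymbol\Gamma\boldsymbol\beta,\qquad \boldsymbol\Sigma^{-1}=\mathbf I_p-\mathbf B\mathbf B^T,\qquad\text{so that }\boldsymbol\Sigma\succeq\mathbf I_p.\tag{11}$$

Here $\succeq$ is the positive semidefinite order.

We work in a basis determined by the fitted components. Let $\mathbf U=\mathbf D(\mathbf D^T\mathbf D)^{-1/2}$, and complete it to an orthogonal matrix $(\mathbf U,\mathbf U_0)$ depending only on $\mathbf D$. Subscripts denote blocks in this basis; for example $\boldsymbol\Sigma_{11}=\mathbf U^T\boldsymbol\Sigma\mathbf U$ and $\mathbf D_1=\mathbf U^T\mathbf D$. Define

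$$\mathbf A=\mathbf K_{11}-\mathbf K_{12}\mathbf K_{22}^{-1}\mathbf K_{21},\qquad \mathbf N=\mathbf A^{-1}-\mathbf K_{11}^{-1}\succeq\mathbf 0,\qquad \mathbf C=\mathbf A^{-1}\mathbf D_1 .$$

Block inversion gives

$$\widehat{\mathbf B}_{\rm OLS}=\mathbf U\mathbf C-\mathbf U_0\mathbf K_{22}^{-1}\mathbf K_{21}\mathbf C,\qquad \widehat{\mathbf B}_{\rm PFC}=\mathbf U\mathbf C-\mathbf U\mathbf N\mathbf D_1.\tag{12}$$

Thus OLS adds noise outside the fitted space, while PFC applies extra shrinkage inside it. The next two lemmas compare these costs, writing $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.1.** *In the setting of this section,*

$$\mathbb E\big[\mathbf N\mathbf D_1\mathbf D_1^T\mathbf N\mid\mathbf D\big]\preceq(p+1)\,\mathbb E[\mathbf N\mid\mathbf D],\tag{13}$$

$$\nu\,\mathbb E\operatorname{tr}\big((\boldsymbol\Sigma_{11}-\mathbf I_r)\mathbf A^{-1}\big)\le\mathbb E\|\mathbf C\|_F^2-p\,\mathbb E\operatorname{tr}\mathbf A^{-1}.\tag{14}$$

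**Lemma 4.2.** *In the same setting,*

$$r(\mathcal E_{\rm OLS}-\mathcal E_{\rm PFC})=\mathbb E\left[\operatorname{tr}\boldsymbol\Sigma_{22}\left(\frac{\|\mathbf C\|_F^2}{\nu}+2\operatorname{tr}\mathbf N\right)+\operatorname{tr}\big(\boldsymbol\Sigma_{11}(2r\mathbf N-\mathbf N\mathbf D_1\mathbf D_1^T\mathbf N)\big)\right].$$

**Theorem 4.3.** *Under model (1) with isotropic errors, suppose that $d\le r<p\le n-3$ and that all $r$ fitted components are kept. Then $\mathcal E_{\rm PFC}<\mathcal E_{\rm OLS}$ for every value of the parameters.*

No lower bound on the signal is needed, and $\boldsymbol\beta$ may have any rank.

## 5. Predictive performance of the PLS and PC algorithms

Finally we return to $r=1$ with isotropic errors, and consider two other reductions.

**Definition 5.1.** *Following Helland [10], PLS regression with $\ell$ components is given by (2) with $\mathbf G=(\mathbf D,\mathbf K\mathbf D,\dots,\mathbf K^{\ell-1}\mathbf D)$. We write $\mathcal E_\ell$ for its excess error.*

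Further components add noise, but they also undo some of the shrinkage of PFC, which can be excessive. The next theorem shows that the first effect always wins.

**Theorem 5.2.** *If $r=1$, $2\le p\le n-3$ and the errors are isotropic, then at every signal strength*

$$\mathcal E_{\rm PFC}=\mathcal E_1<\mathcal E_2<\dots<\mathcal E_p=\mathcal E_{\rm OLS}.$$

In contrast, no reduction which ignores the response can dominate OLS at all sample sizes. This applies in particular to the Principal Components (PC) algorithm.

**Proposition 5.3.** *Let $r=1$ and $2\le p\le n-3$, with isotropic errors.*

1. *If $\mathbf G$ in (2) is a function of $\mathbb X$ alone and has fewer than $p$ columns, then $\mathcal E\ge1/(4p^2\sqrt m)$ for some $\boldsymbol\Gamma$ and $a$. For fixed $p$ and large $n$, this exceeds $\mathcal E_{\rm OLS}$.*
2. *When $a=0$, regression on the first principal component has strictly smaller excess error than PFC regression.*

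Johnson [13] argued that PFC should outperform PC as an estimator of $\boldsymbol\Gamma$. For prediction with large $n$, Theorem 3.4 and Proposition 5.3 show that neither is uniformly better than the other, but that only PFC is uniformly better than least squares.

## Appendix A: Proofs

*Proof of Lemma 2.1.* The excess error of PFC is unchanged by rotating $\mathbf X$ or multiplying $\mathbf X$ and $\mathbf Y$ by nonzero scalars. So we may take $\boldsymbol\Gamma$ to be the first coordinate vector, with $\boldsymbol\Delta=\operatorname{diag}(1,\delta_1,\dots,\delta_k)$, $\sigma_Y=1$ and $\beta=a$. Then

$$\boldsymbol\Sigma=\operatorname{diag}(g,\delta_1,\dots,\delta_k),\qquad\boldsymbol\Psi=1/g,\qquad\mathbf B=(a/g)\boldsymbol\Gamma .$$

Put $t=\mathbf F^T\mathbf F$. Given $\mathbf F$, the vector $\mathbf V$ is normal with mean $a\sqrt t\,\boldsymbol\Gamma$ and covariance $\boldsymbol\Delta$, so we can write $\mathbf V=(v,\sqrt{\delta_1}z_1,\dots,\sqrt{\delta_k}z_k)^T$. Hence $\mathbf V^T\mathbf V=s$ and $\mathbf V^T\boldsymbol\Delta\mathbf V=w$.

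The matrix $\mathbf K-\mathbf V\mathbf V^T$ is Wishart with $m-1$ degrees of freedom and scale $\boldsymbol\Delta$, independently of $(t,\mathbf V)$. Therefore $\mathbf V^T\mathbf K\mathbf V=s^2+qw$, with $q\sim\chi^2_{m-1}$ independent of $(t,\mathbf V)$. Equation (2) gives $\widehat{\mathbf B}_{\rm PFC}=\sqrt t\,\phi\mathbf V$, and we substitute this into (3). □

*Proof of Theorem 2.2.* Here $S_1=S_2=Z$ and $\phi=1/(x+q+Z)$. Let $\mathbf x$ be the first column of $\mathbb X$, in the coordinates above. Regressing $\mathbf x$ on $\mathbf F$ shows that $(t,\sqrt t\,v,x+q)$ has the law of $(\mathbf F^T\mathbf F,\mathbf x^T\mathbf F,\mathbf x^T\mathbf x)$.

Given $\mathbf x$, the vector $\mathbf F$ is normal with mean $(a/g)\mathbf x$ and covariance $\mathbf I_m/g$. So with $R=(x+q)/g$ we have

$$R\sim\chi^2_m,\qquad \sqrt t\,v\mid R\sim N(aR,R),\qquad \mathbb E[gt\mid R]=a^2R+m.\tag{15}$$

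Conditioning on $(R,Z)$ in (7) yields (8).

At $a=0$, we use the independence of $Z/(R+Z)$ and $R+Z$. As $a\to\infty$, the integrand in (8) tends to $1/R$ and is bounded by $(4+Z+R+m)/(4R)$, so dominated convergence applies. □

*Proof of Lemma 3.1.* Since $g\ge1$, we may replace $gt\phi^2S_2$ by $g^2t\phi^2S_2$ in (7) to obtain

$$1+\mathcal E_{\rm PFC}\le g\Big(1+\mathbb E\big[gt\,w\phi^2-2a\sqrt t\,v\phi\big]\Big).\tag{16}$$

These expectations are finite, because $w\phi^2\le1/(4q)$, $\phi\le s/(qw)$ and $s/w$ is bounded.

Given $t$, let $J/2$ be Poisson with mean $a^2t/2$. Expanding the density of $v$ in powers of $a\sqrt t\,v$ shows that, whenever the left sides exist,

$$\mathbb E[h(x)\mid t]=\mathbb E\big[\mathbb E_Jh(x)\mid t\big],\qquad \mathbb E[a\sqrt t\,v\,h(x)\mid t]=\mathbb E\big[J\,\mathbb E_Jh(x)\mid t\big].$$

By Bayes' formula, $gt\sim\chi^2_{m+J}$ given $J$. Hence the right side of (16) equals $g\,\mathbb EH_J$. The same fact gives $1/(m-2)=\mathbb E[1/t]=\mathbb E[g/(m+J-2)]$. □

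In the next two proofs, $\xi$ and $\xi'$ are $\chi^2_2$ variables independent of each other and of everything else. We use two elementary identities, valid for $W\sim\chi^2_l$ and smooth positive decreasing $h$:

$$\mathbb E[Wh(W)]=l\,\mathbb Eh(W+\xi),\qquad h(0)=\mathbb E[h(\xi)-2h'(\xi)].\tag{17}$$

*Proof of Lemma 3.2.* Put $\psi=\psi(s,w)=1/(s^2+qw)$. Then

$$w\psi=1/u,\qquad w\phi^2=s_*/u^2,\qquad \phi=1/u-(S_2-S_1)\psi .$$

So (9) is an equality for $j=0$. For $j\ge2$, it suffices to show that

$$2\,\mathbb E_j[(S_2-S_1)\psi]\le\frac1{j+1}\,\mathbb E_j\,\frac{s_0-s_*}{u}.\tag{18}$$

Fix $i$ and write $\delta=\delta_i$. Let $b_0,b_1,b_2$ be the expectations of $\psi$, $-\partial_s\psi$ and $-\partial_w\psi$, each evaluated at $(s+\delta\xi+\xi',\,w+\delta^2\xi+\xi')$. All three are nonnegative. Let $c=\mathbb E_j\psi(s+\xi',w+\xi')$, which is finite and does not depend on $i$. By (17),

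$$\mathbb E_j[xz_i^2\psi]=(j+1)b_0,\qquad \mathbb E_j[z_i^2\psi]=b_0+2b_1+2b_2,\qquad c=b_0+2\delta b_1+2\delta^2b_2 .$$

It follows that

$$(\delta^2-1)c+(\delta-1)^2b_0-2\delta(\delta-1)\mathbb E_j[z_i^2\psi]=2\delta(\delta-1)^2\{b_1+(\delta+2)b_2\}\ge0 .$$

Summing over $i$ and using $\sum_i(\delta_i^2-1)\le0$, we find

$$2\,\mathbb E_j[(S_2-S_1)\psi]\le\frac1{j+1}\,\mathbb E_j\big[x(S_0-2S_1+S_2)\psi\big].$$

Finally, $w(s_0-s_*)=x(S_0-2S_1+S_2)+S_0S_2-S_1^2$ and $S_0S_2\ge S_1^2$. Since $w\psi=1/u$, this proves (18). □

*Proof of Lemma 3.3.* Write $\theta=j/(j+1)$ and $L=M+k$, so that $T=s_0+q\sim\chi^2_L$. The ratio $T/u\ge1$ depends only on the proportions of the independent chi-squared variables $x,z_1^2,\dots,z_k^2,q$. It is therefore independent of their sum $T$, and $\mathbb E_j[T/u]=(L-2)\mathbb E_j[1/u]$. Since $s_*=u-q$ and $s_0-s_*=T-u$, we obtain

$$\overline H_j=1-\theta+\mathbb E_j\left[\frac Pu-\frac{Mq}{u^2}\right],\qquad P=M-2j+\theta(L-2)=2m+k-2-\frac{L-2}{j+1}.\tag{19}$$

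Replacing $\theta$ by $1$ can only increase (9), and it changes $P$ to $2m+k-2$. Maximising the integrand over $1/u$ and using $\mathbb E[1/q]=1/(m-3)$ gives the first bound.

For the second bound, put

$$I_1=\mathbb E_j(u+\xi)^{-1},\qquad I_2=\mathbb E_j(u+\xi)^{-2},\qquad Q=M(m-1)-2P .$$

By (17), $\mathbb E_j[1/u]=I_1+2I_2$ and $\mathbb E_j[q/u^2]=(m-1)I_2$. Hence $\overline H_j=1-\theta+PI_1-QI_2$.

We claim that $Q\ge\nu(M-2)$, where $\nu=m-k-2$. If $j=0$ then $Q=m(m-3)$, and the claim is clear. If $j\ge2$ then $P\le2m+k-3$ and $M\ge m+2$, so

$$Q-\nu(M-2)\ge(k+1)M-2m-4k+2\ge(k-1)(m-2)+2>0 .$$

As before, $(T+\xi)/(u+\xi)$ is independent of $T+\xi\sim\chi^2_{L+2}$. Write $1+\tau$ for its mean, so that $\tau\ge0$. Then $I_1=(1+\tau)/L$, and Jensen's inequality gives $I_2\ge(1+\tau)^2/\{L(L-2)\}$. Setting $\Lambda=k(L+2m-2)$ and collecting powers of $\tau$, we get

$$L(L-2)\overline H_j\le M(m-1)+\Lambda+\left(\Lambda+4m+2k-4-\frac{L^2-4}{j+1}\right)\tau-Q\tau^2 .$$

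The coefficient of $\tau$ is at most $\Lambda$. For $j=0$, this follows from $L^2\ge4L=4m+4k$. For $j\ge2$, it follows from $L^2\ge4(j+1)(m+k-1)$ and $4/(j+1)\le2k$. Maximising over $\tau$ gives

$$L(L-2)\overline H_j\le M(m-1)+\Lambda+\frac{\Lambda^2}{4\nu(M-2)}.\tag{20}$$

Now substitute $m=\nu+k+2$, $M=m+j$ and $L=M+k$, and expand:

$$\begin{aligned}&4(m-1)(m-2)L(L-2)-4\nu(M-2)\{M(m-1)+\Lambda\}-\Lambda^2\\&\qquad=k\Big[(3k+4)j^2+\{(6k+8)\nu+8(k+1)^2\}j+(k+4)\nu(3\nu+4k+4)\Big].\end{aligned}$$

This is positive. So the right side of (20) is less than $(m-1)(m-2)L(L-2)/\{\nu(M-2)\}$, as required. □

*Proof of Theorem 3.4.* Assume (5). For $n\ge p+3$, Lemmas 3.1–3.3 give

$$1+\mathcal E_{\rm PFC}<\frac{(m-1)(m-2)}{\nu}\,\mathbb E\frac g{m+J-2}=\frac{m-1}\nu=1+\frac p\nu .$$

By (4), this is statement 1. Using instead the first bound of Lemma 3.3, with $1/M\le1/(M-2)$, gives (10). These arguments also cover $a=0$.

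Clearly statement 1 implies statement 2, so it remains to deduce (5) from statement 2. As $n\to\infty$, $\widehat{\mathbf B}_{\rm PFC}$ converges almost surely to a multiple of $\boldsymbol\Gamma$, whereas $\mathbf B$ is a nonzero multiple of $\boldsymbol\Delta^{-1}\boldsymbol\Gamma$. Since $\mathcal E_{\rm OLS}\to0$, Fatou's lemma forces $\boldsymbol\Gamma$ to be an eigenvector of $\boldsymbol\Delta$.

We can therefore use Lemma 2.1. For fixed $a>0$,

$$1/\phi=x+q+S_1+q(S_2-S_1)/s=x+q+O_{\mathbb P}(1).$$

By (15), $\sqrt m\,(g\sqrt t\,v\phi-a)$ is asymptotically standard normal. Also $mgt\phi^2S_2\to S_2/g$ in probability. Fatou's lemma gives

$$\liminf_{n\to\infty} m\,\mathcal E_{\rm PFC}\ge1+\frac1g\sum_i\delta_i^2 .$$

Since $m\,\mathcal E_{\rm OLS}\to1+k$, statement 2 requires $\sum_i\delta_i^2\le gk$ for every $g>1$. Letting $g\downarrow1$ gives (5). □

*Proof of Lemma 4.1.* The matrix $\mathbf K$ is Wishart with $m$ degrees of freedom and scale $\boldsymbol\Sigma$. Given $\mathbf K$, the columns of $\mathbf D-\mathbf K\mathbf B$ are independent $N(\mathbf 0,\mathbf K)$. By (11), the density of $\mathbf K$ given $\mathbf D$ is therefore proportional to

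$$(\det\mathbf K)^{(\nu-r)/2}\exp\big\{-\tfrac12\operatorname{tr}\mathbf K-\tfrac12\operatorname{tr}(\mathbf D^T\mathbf K^{-1}\mathbf D)\big\}.$$

Put $\mathbf Z=\mathbf K_{22}^{-1/2}\mathbf K_{21}$ and $\mathbf S=\mathbf D_1\mathbf D_1^T$. The change of variables to $(\mathbf A,\mathbf Z,\mathbf K_{22})$ has Jacobian $(\det\mathbf K_{22})^{r/2}$, and the density factorises. So, given $\mathbf D$, these three matrices are independent, with the following laws. The $k\times r$ matrix $\mathbf Z$ has independent standard normal entries. The matrix $\mathbf K_{22}$ is standard Wishart with $m-r$ degrees of freedom, so $\mathbb E\mathbf K_{22}^{-1}=\mathbf I_k/\nu$. The density of $\mathbf A$ is proportional to

$$(\det\mathbf A)^{(\nu-r)/2}\exp\big\{-\tfrac12\operatorname{tr}\mathbf A-\tfrac12\operatorname{tr}(\mathbf S\mathbf A^{-1})\big\}.\tag{21}$$

To prove (13), condition also on $\mathbf K_{11}=\mathbf A+\mathbf Z^T\mathbf Z$. Define

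$$\mathbf Z_1=\mathbf Z\mathbf K_{11}^{-1/2},\qquad \mathbf W=\mathbf Z_1(\mathbf I-\mathbf Z_1^T\mathbf Z_1)^{-1/2},\qquad\boldsymbol\Omega=\mathbf W^T\mathbf W=\mathbf K_{11}^{1/2}\mathbf N\mathbf K_{11}^{1/2},$$

and let $\mathbf S_1=\mathbf K_{11}^{-1/2}\mathbf S\mathbf K_{11}^{-1/2}$. The map from $\mathbf Z_1$ to $\mathbf W$ is the one relating the inverted and ordinary matrix $t$ laws [8], with $d\mathbf Z_1=\det(\mathbf I+\boldsymbol\Omega)^{-(p+1)/2}d\mathbf W$. Hence $\mathbf W$ has density on $\mathbb R^{k\times r}$ proportional to

$$\det(\mathbf I+\boldsymbol\Omega)^{-(m-r)/2}\exp\{-\tfrac12\operatorname{tr}(\mathbf S_1\boldsymbol\Omega)\}.$$

For fixed $\mathbf L\succeq\mathbf 0$, the vector field $\mathbf W\mapsto\mathbf W\mathbf L\boldsymbol\Omega$ has divergence $(k+1+r)\operatorname{tr}(\mathbf L\boldsymbol\Omega)$. Integration by parts under this conditional density gives

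$$(p+1)\,\mathbb E\operatorname{tr}(\mathbf L\boldsymbol\Omega)=\mathbb E\operatorname{tr}(\mathbf L\boldsymbol\Omega\mathbf S_1\boldsymbol\Omega)+(m-r)\,\mathbb E\operatorname{tr}\big(\mathbf L\boldsymbol\Omega(\mathbf I+\boldsymbol\Omega)^{-1}\boldsymbol\Omega\big).$$

The last term is nonnegative, so $\mathbb E\,\boldsymbol\Omega\mathbf S_1\boldsymbol\Omega\preceq(p+1)\mathbb E\,\boldsymbol\Omega$. Multiplying on both sides by $\mathbf K_{11}^{-1/2}$ and averaging over $\mathbf K_{11}$ proves (13).

For (14), note that (21) vanishes to all orders at singular $\mathbf A$, because $\mathbf S$ is positive definite. Its derivative in the direction $\mathbf I_r$ therefore integrates to zero. With $\alpha=\mathbb E\operatorname{tr}\mathbf A^{-1}\le\mathbb E\operatorname{tr}\mathbf K^{-1}<\infty$, this gives

$$\mathbb E\|\mathbf C\|_F^2=r-(\nu-r)\alpha .\tag{22}$$

Next we evaluate (4) by block inversion. Given $\mathbf D$, the off-diagonal blocks of $\mathbf K^{-1}$ have mean zero, so

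$$\frac p\nu=\mathbb E\left[\operatorname{tr}(\boldsymbol\Sigma_{11}\mathbf A^{-1})+\operatorname{tr}\boldsymbol\Sigma_{22}\,\frac{1+\operatorname{tr}\mathbf A^{-1}}{\nu}\right].$$

Since $\operatorname{tr}\boldsymbol\Sigma_{22}\ge k$, the left side of (14) is at most $r-(k+\nu)\alpha$. By (22), this equals the right side. □

*Proof of Lemma 4.2.* Write $\langle\mathbf P,\mathbf Q\rangle=\operatorname{tr}(\mathbf P^T\boldsymbol\Sigma\mathbf Q)$ and $\mathbf T=\mathbf U\mathbf N\mathbf D_1$. By (13), $\mathbf T$ is square integrable. Changing the sign of $\mathbf K_{21}$ preserves the law of $\mathbf K$ given $\mathbf D$, and leaves $\mathbf C$ and $\mathbf T$ unchanged. So (12) and the conditional laws found above give

$$r(\mathcal E_{\rm OLS}-\mathcal E_{\rm PFC})=\mathbb E\left[\operatorname{tr}\boldsymbol\Sigma_{22}\frac{\|\mathbf C\|_F^2}\nu+2\langle\widehat{\mathbf B}_{\rm OLS}-\mathbf B,\mathbf T\rangle-\langle\mathbf T,\mathbf T\rangle\right].$$

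It remains to show that

$$\mathbb E\langle\widehat{\mathbf B}_{\rm OLS}-\mathbf B,\mathbf T\rangle=\mathbb E\big[r\operatorname{tr}(\boldsymbol\Sigma_{11}\mathbf N)+\operatorname{tr}\boldsymbol\Sigma_{22}\operatorname{tr}\mathbf N\big].\tag{23}$$

Fix $\mathbf K$ and regard $\mathbf T=(\mathbf U\mathbf N\mathbf U^T)\mathbf D$ as a function of $\mathbf D$. Since $\mathbf N=\mathbf U^T\mathbf K^{-1}\mathbf U-(\mathbf U^T\mathbf K\mathbf U)^{-1}$, the matrix $\mathbf U\mathbf N\mathbf U^T$ depends only on the span of $\mathbf D$. For a perturbation $d\mathbf D=\mathbf U\mathbf E_1+\mathbf U_0\mathbf E_2$, we may therefore take $d\mathbf U=\mathbf U_0\mathbf E_2\mathbf D_1^{-1}$. This gives

$$d\mathbf T=\mathbf U\mathbf N\mathbf E_1+\mathbf U_0\mathbf E_2\mathbf D_1^{-1}\mathbf N\mathbf D_1+\mathbf U(d\mathbf N)\mathbf D_1,$$

where $d\mathbf N$ is the sum of $\{(\mathbf K^{-1})_{12}\,\mathbf E_2\mathbf D_1^{-1}+\mathbf K_{11}^{-1}\mathbf K_{12}\mathbf E_2\mathbf D_1^{-1}\mathbf K_{11}^{-1}\}$ and its transpose. Thus the divergence of $\mathbf D\mapsto\boldsymbol\Sigma\mathbf T$ equals the integrand on the right of (23), plus a term which is odd in $\mathbf K_{21}$.

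Given $\mathbf K$, the gradient of the log density of $\mathbf D$ is $-(\widehat{\mathbf B}_{\rm OLS}-\mathbf B)$. Stein's integration by parts [17] therefore equates the conditional expectation of $\langle\widehat{\mathbf B}_{\rm OLS}-\mathbf B,\mathbf T\rangle$ with that of the divergence. To justify this, note that matrices of rank less than $r$ have codimension $k+1\ge2$, so $\mathbf T$ is smooth on almost every coordinate line. Its derivatives are bounded by a multiple of the condition number of $\mathbf D$, which is integrable because $k\ge1$.

Now average over those $\mathbf K$ whose eigenvalues lie in $[\varepsilon,1/\varepsilon]$. The sign change preserves this event, so the odd term contributes zero. Letting $\varepsilon\downarrow0$ gives (23) by dominated convergence. □

*Proof of Theorem 4.3.* We combine Lemma 4.2 with (13), using $\operatorname{tr}\boldsymbol\Sigma_{22}\ge k$ and $p+1-2r\le k$, to obtain

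$$r(\mathcal E_{\rm OLS}-\mathcal E_{\rm PFC})\ge k\,\mathbb E\left[\frac{\|\mathbf C\|_F^2}{\nu}+\operatorname{tr}\mathbf N-\operatorname{tr}\big((\boldsymbol\Sigma_{11}-\mathbf I_r)\mathbf N\big)\right].$$

We have $\mathbf N\preceq\mathbf A^{-1}$ and $\boldsymbol\Sigma_{11}\succeq\mathbf I_r$. So by (14) the right side is at least $k\,\mathbb E[\operatorname{tr}\mathbf N+(p/\nu)\operatorname{tr}\mathbf A^{-1}]$, which is positive. □

*Proof of Theorem 5.2.* The case $p=2$ is covered by Theorem 4.3, so let $p\ge3$ and hence $m\ge5$. In the coordinates of Lemma 2.1, $(1+\mathcal E)/g=\mathbb E[(1-a\boldsymbol\Gamma^T\widehat{\mathbf B})^2+|\widehat{\mathbf B}|^2]$.

We first describe the PLS iterates by bidiagonalisation, as Paquette and Trogdon [15] do for conjugate gradients. Golub–Kahan bidiagonalisation of $\mathbb X$, started from $\mathbf F$, produces an orthonormal basis $\mathbf v_1=\mathbf V/\sqrt s,\mathbf v_2,\dots,\mathbf v_p$. Its first $\ell$ members span the $\ell$th PLS space, and, with $c_{p+1}=0$,

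$$\Big|\mathbf F-\mathbb X\sum_ic_i\mathbf v_i\Big|^2=(\sqrt t-\sqrt s\,c_1)^2+\sum_{i=1}^p(\gamma_ic_i+\alpha_{i+1}c_{i+1})^2.\tag{24}$$

The part of $\mathbb X$ orthogonal to $\mathbf F$ is a standard Gaussian matrix independent of $(t,\mathbf V)$. So, as in the bidiagonal model of [9], the variables $\gamma_i^2\sim\chi^2_{m-i}$ and $\alpha_{i+1}^2\sim\chi^2_{p-i}$ are independent of each other and of $(t,\mathbf V)$. Given all of these, rotational invariance makes $(\mathbf v_2,\dots,\mathbf v_p)$ a uniform frame orthogonal to $\mathbf V$.

Let $q_\ell$ be the minimum of the last sum in (24), subject to $c_1=1$ and $c_i=0$ for $i>\ell$. Let $\mathbf h_\ell=\sum_{i\ge2}c_i\mathbf v_i$ at the minimiser. The PLS coefficient vector is then $\sqrt{ts}\,(\mathbf v_1+\mathbf h_\ell)/(s+q_\ell)$. Put $\lambda=a\sqrt t\,v$ and $\kappa=1+a^2(1-x/s)/k\ge1$. Averaging over the frame gives

$$\frac{1+\mathcal E_\ell}{g}=\mathbb E\left[\Big(1-\frac\lambda{s+q_\ell}\Big)^2+\frac{ts\,(1+\kappa|\mathbf h_\ell|^2)}{(s+q_\ell)^2}\right].\tag{25}$$

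To find the minimiser, define $\pi_1=1/\gamma_1$, $\pi_{i+1}=\pi_i\alpha_{i+1}/\gamma_{i+1}$ and $\Pi_\ell=\sum_{i\le\ell}\pi_i^2$. The quantities $e_i=\gamma_ic_i+\alpha_{i+1}c_{i+1}$ satisfy $\sum_{l=i}^\ell(-1)^{l-i}\pi_le_l=\pi_i\gamma_ic_i$. The case $i=1$ is the only constraint on $e_1,\dots,e_\ell$. Hence

$$q_\ell=1/\Pi_\ell,\qquad |c_i|=(1-\Pi_{i-1}/\Pi_\ell)/(\pi_i\gamma_i)\quad(2\le i\le\ell).$$

Each $|c_i|$ increases with $\ell$. Keeping only the new coordinate, we find

$$|\mathbf h_{\ell+1}|^2-|\mathbf h_\ell|^2\ge\frac{q_\ell-q_{\ell+1}}{\gamma_{\ell+1}^2+\alpha_{\ell+1}^2\pi_\ell^2/\Pi_\ell}\ge\frac{q_\ell-q_{\ell+1}}{\gamma_{\ell+1}^2+\alpha_{\ell+1}^2}.$$

The last denominator is $\chi^2_{m+p-2\ell-1}$. It is independent of $\alpha_{\ell+1}/\gamma_{\ell+1}$, and so of $(t,\mathbf V,q_\ell,q_{\ell+1})$. Its reciprocal has mean at least $1/m_1$, where $m_1=m+p-5\ge3$. Thus (25) implies

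$$\frac{\mathcal E_{\ell+1}-\mathcal E_\ell}{g}\ge\mathbb E\int_{q_{\ell+1}}^{q_\ell}\Xi(q)\,dq,\qquad \Xi(q)=\frac{ts/m_1-2\lambda}{(s+q)^2}+\frac{2(\lambda^2+ts)}{(s+q)^3}.$$

Every term here is integrable, since $\lambda^2\le a^2ts$ and $ts/(s+q_p)^2\le|\widehat{\mathbf B}_{\rm OLS}|^2$.

The ratios $q_\ell/\gamma_1^2$ lie in $(0,1]$, decrease strictly, and are independent of $(\gamma_1,t,\mathbf V)$. Substitute $q=\rho\gamma_1^2$, and absorb the factor $\gamma_1^2$ into its $\chi^2_{m-1}$ density. It then suffices to prove

$$\mathbb E\,\Xi(\rho W)>0\quad\text{for }0<\rho\le1,\tag{26}$$

where $W\sim\chi^2_{m+1}$ is independent of $(t,\mathbf V)$.

We write $b^{-2}=\int_0^\infty\eta e^{-\eta b}d\eta$ and $2b^{-3}=\int_0^\infty\eta^2e^{-\eta b}d\eta$ with $b=s+\rho W$, and put $y=2g\eta$ and $\zeta=1/(1+y)$. Direct calculation gives $\mathbb Ee^{-\eta s}=(1+2\eta)^{(m-p)/2}\zeta^{m/2}$. Under the law tilted by $e^{-\eta s}$, we have $t\sim(1+2\eta)\zeta\chi^2_m$. Given $t$, the vector $\mathbf V$ is then normal with mean $a\sqrt t\,\boldsymbol\Gamma/(1+2\eta)$ and covariance $\mathbf I_p/(1+2\eta)$. So the tilted means of $\lambda$, $\lambda^2$ and $ts$ are respectively

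$$ma^2\zeta,\qquad ma^2\zeta\{1+(m+2)a^2\zeta\},\qquad m\zeta\{p+(m+2)a^2\zeta\}.$$

Let $\langle\cdot\rangle$ denote the mean under the density on $y>0$ proportional to $y(1+y)^{-(m+2)/2}(1+y/g)^{-(p+1)/2}$. The expectation in (26) is then a positive multiple of $\langle f_1f_2\rangle$, where

$$f_1=\frac{p+(m+2)a^2\zeta}{m_1}-2a^2+\frac{(p+a^2)y}{2g}+\frac{(m+2)a^2(1-\zeta)}2,\qquad f_2=\Big(\frac{g+y}{g+\rho y}\Big)^{(m+1)/2}.$$

Both functions are nondecreasing in $y$, since $m_1\ge2$ and $\rho\le1$. Hence $\langle f_1f_2\rangle\ge\langle f_1\rangle\langle f_2\rangle$, and we need only show that $\langle f_1\rangle>0$.

Let $\vartheta=\langle y/(g+y)\rangle$. Dropping the decreasing factor $(1+y/g)^{-(p+1)/2}$ from the density raises the mean of $y$, so

$$\vartheta\le\frac{\langle y\rangle}g\le\frac4{(m-4)g}.$$

Integration by parts gives $(m+2)\langle1-\zeta\rangle+(p+1)\vartheta=4$. In particular $(m+2)\langle\zeta\rangle>m-2\ge p$. Substituting into $f_1$, we obtain

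$$\langle f_1\rangle>p\left(\frac g{m_1}-\frac{(g-2)\vartheta}2\right).$$

The right side is positive if $g\le2$. If $g>2$, it is nonnegative provided $g^2(m-4)\ge2m_1(g-2)$. This holds because $g^2\ge8(g-2)$ and $m_1\le2m-7\le4(m-4)$. □

*Proof of Proposition 5.3.* Normalise as in Lemma 2.1, but leave $\boldsymbol\Gamma$ free. Let $\mathbf P_{\mathbf G}$ be the projection onto the span of $\mathbf G$. Since $\widehat{\mathbf B}$ lies in this span and $\boldsymbol\Sigma\succeq\mathbf I_p$,

$$\mathcal E\ge(a^2/g)\,\mathbb E|(\mathbf I_p-\mathbf P_{\mathbf G})\boldsymbol\Gamma|^2 .$$

Since $\operatorname{tr}(\mathbf I_p-\mathbf P_{\mathbf G})\ge1$, some coordinate vector $\boldsymbol\Gamma$ makes this expectation at least $1/p$ under the law of $\mathbb X$ with $a=0$.

The relative entropy of the law of $\mathbb X$ at signal $a$ from its law at signal $0$ is $m\{a^2-\log(1+a^2)\}/2\le ma^4/4$. Take $a^2=1/(p\sqrt m)$. By Pinsker's inequality the expectation changes by at most $1/(2p)$, and $g\le2$. This proves part 1.

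When $a=0$ the response is independent of $\mathbb X$. Regression on the first principal component then has excess error $\mathbb E[1/\lambda_{\max}(\mathbf K)]$. This is at most $1/(m-2)$, by comparison with a diagonal entry of $\mathbf K$. By Theorem 2.2, part 2 follows from

$$pm(m-2)-(m+k)(m+k-2)=k(m^2-4m+2-k)>0,$$

which holds because $1\le k\le m-3$. □

## References

[1] Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* **1** 312–321.

[2] Butler, N. A. and Denham, M. C. (2000). The peculiar shrinkage properties of partial least squares regression. *J. Roy. Statist. Soc. Ser. B* **62** 585–593.

[3] Castelli, L., Marteau, C. and Gannaz, I. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

[4] Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statist. Sci.* **22** 1–26.

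[5] Cook, R. D. and Forzani, L. (2008). Principal fitted components for dimension reduction in regression. *Statist. Sci.* **23** 485–501.

[6] Cook, R. D. and Forzani, L. (2018). Big data and partial least-squares prediction. *Canad. J. Statist.* **46** 62–78.

[7] de Jong, S. (1995). PLS shrinks. *J. Chemometrics* **9** 323–326.

[8] Dickey, J. M. (1967). Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Ann. Math. Statist.* **38** 511–518.

[9] Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43** 5830–5847.

[10] Helland, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17** 581–607.

[11] Helland, I. S. (2024). On optimal linear prediction. arXiv:2412.19186.

[12] Helland, I. S. and Almøy, T. (1994). Comparison of prediction methods when only a few components are relevant. *J. Amer. Statist. Assoc.* **89** 583–591.

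[13] Johnson, O. (2008). Theoretical properties of Cook's PFC dimension reduction algorithm for linear regression. *Electron. J. Stat.* **2** 807–828.

[14] Nadler, B. and Coifman, R. R. (2005). The prediction error in CLS and PLS: the importance of feature selection prior to multivariate calibration. *J. Chemometrics* **19** 107–118.

[15] Paquette, E. and Trogdon, T. (2023). Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.* **76** 1085–1136.

[16] Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics* 424–443. Stanford Univ. Press.

[17] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
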